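# Spindle Codes: Sharp Mean Reconstruction Rates for Lipschitz Token Encoders on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A token autoencoder maps data to $m$ latent coordinates and rounds each to one of $K$ symbols. We determine, up to constant factors, the least mean geodesic error it can achieve when encoder and decoder are optimized jointly. The data lie on a closed connected $d$-manifold and have a density bounded above and below. The encoder is $L$-Lipschitz with $KL\ge1$, and the sensitivity of the decoder is unrestricted. The optimal error is of order
$$K^{-m/d}+(KL)^{-\alpha(d,m)},$$
where $\alpha(d,m)=1$ for $m>d$, and otherwise
$$\alpha(d,0)=0,\qquad \alpha(d,m)=\frac{m}{d+m}\bigl(1+\alpha(d-1,m-1)\bigr).$$
The exponent does not depend on curvature or topology. When the latent width equals the intrinsic dimension, it is $1-2^{-d}$. The lower bound is an average-case waist inequality, proved by filling the preimages of latent cubes at $m$ different scales. The upper bound maps the manifold to a tree whose edges carry optimal codes of one lower dimension.

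## 1 Introduction

Token-based generators on manifolds can only exploit the geometric detail that their codes retain. RiCoTA (Anonymous, 2027) applies a learned encoder, warps each latent coordinate, and rounds the result. Its analysis optimizes the warps for a fixed representation. It leaves open the analysis of jointly learned representations and the dependence of quality on latent width.

These questions involve topology. RiCoTA uses two latent coordinates for some distributions on $\mathbb T^2$, and four for a distribution on $\mathbb T^7$. In neither case can a continuous encoder be injective. An unrestricted quantizer with $K^m$ codewords achieves mean error of order $K^{-m/d}$, but it is free to jump between distant codes. A Lipschitz encoder must travel between them, and the data it meets on the way must also be reconstructed.

We determine the cost of this constraint. For mean geodesic error, densities bounded above and below on a closed connected manifold, and decoders of unrestricted sensitivity, we prove matching bounds at every latent width. The bounds are uniform in the alphabet size $K$ and the encoder's Lipschitz constant $L\ge1/K$.

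For fixed $L$ there are three regimes.

- If $m>d$, the optimal error is of order $K^{-1}$, even when the manifold does not embed in $\mathbb R^m$.
- If $m=d$, it is of order $K^{-(1-2^{-d})}$. The obstruction to embedding always costs a power of $K$, but that power is exponentially small in the dimension.
- If $m<d$, the exponent is a rational number strictly below the counting exponent $m/d$.

The recursion for the exponent has a geometric meaning. The encoder travels across thin walls in the manifold. One latent coordinate records progress across a wall, so the other $m-1$ are available to describe position along it. This is the same coding problem with both dimensions reduced by one. Our lower bound shows that no other strategy improves on it by more than a constant factor.

## 2 Problem Setup

**Core notation.** Let $(\mathcal M,g)$ be a closed connected smooth Riemannian manifold of dimension $d\ge1$, with distance $d_g$, and let $X\sim\rho$. Latent spaces carry the maximum norm $\|\cdot\|$. An encoder $E:\mathcal M\to[0,1]^m$ produces the token
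$$Q(x)_i=\min\{K-1,\lfloor KE_i(x)\rfloor\},\qquad 1\le i\le m.$$
Any whitening map, marginal distribution function or compander is counted as part of $E$. With independent $\varepsilon\sim\mathrm{Unif}([0,1)^m)$, define
$$\mathcal R(m,K,L)=\inf_{\operatorname{Lip}E\le L}\ \inf_{G}\ \mathbb E\,d_g\Bigl(X,\;G\bigl((Q(X)+\varepsilon)/K\bigr)\Bigr),\tag{1}$$
where $G:[0,1]^m\to\mathcal M$ ranges over continuous decoders.

**Codebooks.** The inner infimum equals the infimum of $\mathbb E\,d_g(X,y_{Q(X)})$ over codebooks $(y_z)$ in $\mathcal M$. Indeed, no randomized decoder beats the best single point for each token. Conversely, a decoder that is constant on cells can be made continuous at arbitrarily small cost, by moving to a common base point in a thin boundary layer of each cell.

**Exponents.** For $k\ge0$ put $\alpha(k,0)=0$. For $n\ge1$ put
$$\alpha(k,n)=\frac{n}{k+n}\bigl(1+\alpha(k-1,n-1)\bigr)\quad(n\le k),\qquad \alpha(k,n)=1\quad(n>k).\tag{2}$$
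When $1\le n\le k$ are understood, write
$$\alpha=\alpha(k,n),\qquad \gamma=n/k,\qquad \kappa=\alpha/\gamma .$$
Primes denote the same quantities for $(k-1,n-1)$. The recursion is equivalent to
$$\alpha=\gamma\kappa=1+\alpha'-\kappa.\tag{3}$$
Lemma A.1 shows that $0<\kappa<1$, and that $\kappa'<\kappa$ when $n\ge2$.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the dimensions, the underlying space, the data law, and the set $B$ or exponent $\beta$ when one appears.

## 3 Spindle Codes

This section constructs maps from $[0,1]^k$ to $\mathbb R^n$ for $n\le k$, by induction on $n$. A parameter $S\ge1$ sets the size of the latent range, and $\Lambda=S^{1/\kappa}$ sets the Lipschitz constant. Each map vanishes on the boundary of the cube, so copies can be glued over a triangulation.

### 3.1 Ambiguity at finite precision

Let $\mathcal X$ be a $k$-dimensional polyhedron, $f:\mathcal X\to\mathbb R^n$, and $\nu\ge1$. A *witness at precision $\nu$* is a Borel function $u\ge0$ such that
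$$\|f(x)-f(x')\|\le\nu\quad\Longrightarrow\quad|x-x'|\le u(x)+u(x').\tag{4}$$
Let $\operatorname{Amb}_\nu(f)$ be the infimum of $\int_{\mathcal X}u$ over witnesses.

Witnesses give codebooks. For each occupied unit cell, choose a point in its preimage at which $u$ is nearly minimal. The resulting integrated error is at most $2\operatorname{Amb}_1(f)$ plus an arbitrarily small amount.

### 3.2 One latent coordinate

Let $n=1$ and $N=\lceil S^{1/k}\rceil$. Choose an $N^2$-Lipschitz staircase $\sigma:[0,1]\to[0,N-1]$ that equals $\lfloor Nt\rfloor$ outside a set of measure at most $1/N$. On the $j$th cube of the space to be encoded, set
$$f(x)=\min\{1,N\operatorname{dist}(x,\partial[0,1]^k)\}\Bigl(jN^k+\sum_{i=1}^kN^{i-1}\sigma(x_i)\Bigr).\tag{5}$$

### 3.3 A tree in latent space

Let $n\ge2$ and $S=2^{H/n}$ with $H\ge0$ an integer. Put $\eta=\kappa'/\kappa<1$ and fix $1<\beta\le1/\eta$. For heights $0\le h\le H$, define
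$$r_h=2^{(h-H)/k},\qquad w_h=2^{\eta h/n},\qquad g_h=2^{h/(\beta n)}.$$
These are the sizes of source boxes, the widths of latent edges, and the gaps between latent subtrees. Note that $w_h\le g_h$.

Let $i(h)=1+(h\bmod n)$. Starting from $b_{0,i}=1$, define for $h<H$
$$a_h=b_{h,i(h)}+g_{h+1},\qquad b_{h+1,i}=b_{h,i}+\begin{cases}a_h,&i=i(h),\\ g_h,&i\ne i(h),\end{cases}$$
and let $a_H=2b_{H,i(H)}$. Each $b_{h,i}$ doubles once in every $n$ steps, up to additive terms $O(g_h)$. Since $\sum_hg_h2^{-h/n}$ is bounded,
$$a_h\asymp b_{h,i}\asymp2^{h/n}=S\,r_h^{1/\gamma}.\tag{6}$$

Place the root, of height $H$, at $a_He_{i(H)}$, and join it to the origin. A node of height $h+1$ at $p$ has two children of height $h$ at $p\pm a_he_{i(h)}$.

### 3.4 Nested boxes and spindles

Assign the box $[0,1]^k$ to the root. Shrink each box of height $h$ about its center by the factor $1-\theta_h$, where
$$\theta_h=\frac{c\,a_h}{\Lambda r_h}.$$
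The part removed is its *collar*. If $h\ge1$, bisect the remainder in coordinate $1+(h\bmod k)$ and assign the halves to the two children.

By (6), $\sum_h\theta_h\lesssim c(H+1)S^{1-1/\kappa}$. As $\kappa<1$, a constant $c>0$ independent of $H$ makes this sum at most $1/2$. Every box of height $h$ therefore has all sides $\asymp r_h$.

Parametrize its collar by $(y,t)\in\partial[0,1]^k\times[0,a_h]$. Here $y$ specifies a boundary point of the box, which is then scaled toward the center by the factor $1-\theta_ht/a_h$. In these coordinates,
$$|x-x'|\asymp r_h|y-y'|+|t-t'|/\Lambda,\qquad dx\asymp r_h^{k-1}\Lambda^{-1}\,dy\,dt.\tag{7}$$

Let $\varphi_h:\partial[0,1]^k\to\mathbb R^{n-1}$ be the code for $(k-1,n-1)$ with range parameter $w_h$, supplied inductively by Theorem 3. It satisfies $\|\varphi_h\|\le C_0w_h$ for a constant $C_0\ge1$. Define the profile
$$\varrho_h(t)=\tfrac12\min\{t,\;a_h-t,\;w_h\}.$$
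If the edge leading to the box's node runs from $p$ to $p\pm a_he_{i(h)}$, map the collar by
$$f(x)=p\pm t\,e_{i(h)}+\frac{\varrho_h(t)}{C_0w_h}\,\varphi_h(y),\tag{8}$$
with $\varphi_h$ placed in the coordinates other than $i(h)$. The image is a *spindle*: a thickened edge that narrows to a point at each end. Finally, map the remainder of each box of height zero to its node. These definitions agree on common boundaries, so $f$ is continuous.

## 4 Theoretical Analysis

The main theorem combines a lower bound for all Lipschitz maps with an analysis of spindle codes. Appendix A contains the proofs.

**Theorem 1 (Optimal reconstruction at every width).** *Fix $m\ge1$. Suppose that $\rho$ has a bounded density with respect to Riemannian volume. Suppose also that this density is bounded away from zero on some ball if $m\ne d$, and on all of $\mathcal M$ if $m=d$. Then, for all integers $K\ge1$ and all $L\ge1/K$,*
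$$\mathcal R(m,K,L)\asymp K^{-m/d}+(KL)^{-\alpha(d,m)}.\tag{9}$$

The lower bound behind the second term requires no restriction on the latent range.

**Theorem 2 (Average-case waist inequality).** *Let $1\le m\le d$. Let $B\subset\mathcal M$ be nonempty and open, with $B=\mathcal M$ if $m=d$. For every $\Lambda\ge1$, every $\Lambda$-Lipschitz $f:\mathcal M\to\mathbb R^m$, and every codebook $(y_z)_{z\in\mathbb Z^m}$ in $\mathcal M$,*
$$\int_B d_g\bigl(x,y_{\lfloor f(x)\rfloor}\bigr)\,dx\gtrsim\Lambda^{-\alpha(d,m)}.$$

The upper bound holds at all precisions simultaneously. This is what allows a code to be used in the tapered ends of a spindle.

**Theorem 3 (Spindle codes).** *Let $\mathcal X$ be a connected finite simplicial complex in Euclidean space that is a union of $k$-simplices. Let $1\le n\le k$ and $\beta>1$. For every $S\ge1$ there is $f:\mathcal X\to\mathbb R^n$ with*
$$\|f\|\lesssim S,\qquad \operatorname{Lip}f\lesssim S^{1/\kappa},\qquad \operatorname{Amb}_\nu(f)\lesssim\nu^\beta S^{-\gamma}\quad\text{for all }\nu\ge1.$$

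**Corollary 4 (Dimension reduction at finite precision).** *Let $1\le m<d$ and $0<\delta\le1$. A uniform point of $[0,1]^d$ is to be recovered from $\lfloor F/\delta\rfloor$, where $F:[0,1]^d\to\mathbb R^m$ is $1$-Lipschitz. The least mean error over all such $F$ and all decoders is $\asymp\delta^{\alpha(d,m)}$.*

## 5 Related Work

**Quantization and companding.** The term $K^{-m/d}$ is the classical rate of unrestricted quantization (Zador, 1982). Multidimensional companding studies a lattice quantizer composed with an invertible map (Gersho, 1979; Bucklew, 1981). Finite scalar quantization uses a learned encoder followed by rounding (Mentzer et al., 2024), and Fang et al. (2026) compare distortion rates of vector, product and scalar quantizers. RiCoTA (Anonymous, 2027) optimizes coordinatewise resolution for a fixed representation. Theorem 1 optimizes over all Lipschitz encoders, including noninjective ones.

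**Topological obstructions.** Shannon (1949) discussed the discontinuities forced by dimension-reducing codes. Batson et al. (2021) documented the regions of large error that topology creates in trained autoencoders. Kvalheim and Sontag (2024) proved that, at width $m=d$, these regions can have arbitrarily small measure, although uniform error cannot in general be small. Their existence theorem gives no rate. Lui et al. (2018) used the waist inequality (Gromov, 2003) to bound the retrieval precision of Lipschitz maps. Their general bound concerns a worst fiber, while their average-case bound assumes $m=1$ or a particular network class. Theorem 2 bounds the mean error of every Lipschitz map, with the sharp exponent.

**Geometric techniques.** Filling fibers cell by cell goes back to Gromov (1983). Lemma A.2 is a weighted relative of filling inequalities for Hausdorff content (Liokumovich et al., 2022), and its proof uses the Federer–Fleming deformation at many scales, as does Young (2018). Alpert and Guth (2015) used maps to trees to construct maps most of whose fibers are small. We add a recursive code across each edge and match its scales to those of the lower bound. The latent layout is an H-tree (see Leiserson, 1980), and the form of (4) is borrowed from Hajłasz (1996). Lemma A.3 is a version of the standard folding of rectangles into squares (Aleliunas and Rosenberg, 1982).

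## 6 Consequences for Token Autoencoders

**Required encoder sensitivity.** Under the hypotheses of Theorem 1, the unrestricted rate $K^{-m/d}$ is attained up to constants exactly when
$$L\gtrsim K^{m/(d\alpha(d,m))-1}.$$
For $m=d$ this threshold is $K^{1/(2^d-1)}$. Table 1 evaluates it for several geometries and widths used by RiCoTA. The table concerns densities as in Theorem 1, and makes no claim about the benchmark datasets themselves.

*Table 1: Orders of the optimal mean error and of the sensitivity needed for the unrestricted rate.*

| Manifold | $m$ | Unrestricted error | Error at fixed $L$ | Required $L$ |
|---|---|---|---|---|
| $\mathbb T^2$ | 2 | $K^{-1}$ | $K^{-3/4}$ | $K^{1/3}$ |
| $\mathbb S^2$, $\mathbb T^2$ | 3 | $K^{-3/2}$ | $K^{-1}$ | $K^{1/2}$ |
| $\mathrm{SO}(3)$ | 4 | $K^{-4/3}$ | $K^{-1}$ | $K^{1/3}$ |
| $\mathbb T^7$ | 4 | $K^{-4/7}$ | $K^{-608/1155}$ | $K^{13/152}$ |

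**Generation bounds.** A datum and its reconstruction form a coupling. Sampling from the true code law of a near-optimal autoencoder therefore gives Wasserstein-1 error at most of order (9). By Jensen's inequality, root mean squared reconstruction error is at least of order (9). That error is the first term of RiCoTA's generation bound, so no joint training of an $L$-Lipschitz encoder can make this term smaller in order.

## 7 Limitations and Future Work

The matching bounds concern mean distance. For squared distance they give a lower bound of order $\mathcal R^2$ and an upper bound of order $\mathcal R$, and we do not determine the exponent. The lower bounds concern reconstruction, and do not bound the Wasserstein error of a generator from below. The optimal encoders depend on $K$ and $L$, and we do not bound the Lipschitz constants of their decoders. Constants are not uniform in the dimension. Learning these codes from samples is not addressed.

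## 8 Conclusion

Under the density assumptions of Theorem 1, the optimal mean error of a Lipschitz token encoder on a closed manifold has two sources: the number of tokens and the continuity of the encoder. The exponent of the second is determined by the intrinsic dimension and the latent width alone, through the recursion (2).

## A Proofs

### A.1 Ordering of the scales

Fix $k-n=s\ge0$, and index $\alpha,\gamma,\kappa$ by $n$. Put $\alpha_0=\gamma_0=0$.

**Lemma A.1.** $0<\kappa_1<\kappa_2<\dots<1$.

*Proof.* Let $t_n=(1+\gamma_n-\gamma_{n-1})^{-1}$. If $s>0$, then $\gamma_n-\gamma_{n-1}=s/((n+s)(n+s-1))$. If $s=0$, these differences are $1,0,0,\dots$. In both cases $t_1<t_2\le t_3\le\dots\le1$. By (3), $\kappa_1=t_1$, and for $n\ge2$,
$$\kappa_n=\frac{\gamma_{n-1}}{1+\gamma_n}\,\kappa_{n-1}+\Bigl(1-\frac{\gamma_{n-1}}{1+\gamma_n}\Bigr)t_n .$$
Induction gives $\kappa_{n-1}<\kappa_n<t_n$. ∎

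### A.2 Chains concentrated near few points

We use Lipschitz chains in $\mathbb R^D$ with coefficients in $\mathbb Z/2$, regarded as flat chains (Fleming, 1966). Such a $k$-chain $T$ is identified with the set of points it covers an odd number of times. Its mass $\mathbf M(T)$ is the $\mathcal H^k$-measure of that set. Define
$$\operatorname{Fill}(Y)=\inf\{\mathbf M(W):\partial W=Y\},\qquad \mathcal F(T)=\inf\{\mathbf M(A)+\mathbf M(W):T=A+\partial W\}.$$
Both are subadditive, and $\mathcal F(T)>0$ for $T\ne0$. We use three standard facts (Federer, 1969, §§4.1.11, 4.2.6–4.2.10, 4.2.26; White, 1999).

**Cone inequality.** If $Y$ is a boundary and $p\in\mathbb R^D$, then $\operatorname{Fill}(Y)\le\int_Y|x-p|$. The filling is the cone over $Y$ with vertex $p$.

**Isoperimetric inequality.** If $Y$ is a $k$-cycle with $k\ge1$, then $\operatorname{Fill}(Y)\lesssim\mathbf M(Y)^{1+1/k}$.

**Random deformation.** Let $j<D$, and take a uniformly translated cubical grid of side $t$. There is a retraction $\pi$ onto its $j$-skeleton, defined off the dual $(D-j-1)$-skeleton, with $|\pi(x)-x|\le\sqrt D\,t$. Its local Lipschitz constant at any fixed point has $j$th moment $O(1)$.

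In particular, let $T$ be a chain of dimension $l\le j$. Almost surely $\pi$ is Lipschitz near $T$. The straight-line homotopy from the identity to $\pi$ then sweeps out a chain $\mathsf HT$ with
$$T=\pi_\#T+\partial\mathsf HT+\mathsf H\partial T.$$
Any fixed portion of $T$ of measure $\mu$ has an image of expected $\mathcal H^l$-measure $O(\mu)$, and sweeps out expected $\mathcal H^{l+1}$-measure $O(t\mu)$. By Markov's inequality, one translation satisfies any fixed number of these bounds simultaneously.

**Lemma A.2.** *Let $Z$ be a $k$-chain in the unit ball of $\mathbb R^D$, with $1\le k\le D-2$. Let $P$ be a nonempty set of at most $N$ points. Then*
$$\mathcal F(Z)\lesssim N^{1/k}\int_Z\operatorname{dist}(x,P)\,d\mathcal H^k+\mathcal F(\partial Z).$$

*Proof.* Let $a$ denote the integral. If $a=0$ then $Z=0$, so assume $a>0$.

*Closing the chain.* Write $\partial Z=A+\partial W$ with $\mathbf M(A)+\mathbf M(W)\le\mathcal F(\partial Z)+a$. Nearest-point projection lets us assume that $A$ and $W$ lie in the unit ball. Since $A$ is a boundary, adding its cone from the origin to $W$ gives a chain $F$ in the ball with
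$$\partial F=\partial Z,\qquad b:=\mathbf M(F)\le\mathcal F(\partial Z)+a.$$
Then $Y=Z+F$ is a cycle and $\mathcal F(Z)\le b+\operatorname{Fill}(Y)$. It suffices to prove $\operatorname{Fill}(Y)\lesssim N^{1/k}a+b$.

*Deforming at each scale.* Put $\delta=\min\{1,(a/N)^{1/(k+1)}\}$ and $t_i=2^{-i}\delta$ for $i\ge0$. Let $\mu(t)$ be the mass of $Y$ at distance greater than $t$ from $P$. Summing a geometric series at each point of $Z$ and $F$ gives
$$\sum_{i\ge0}t_i\,\mu(t_i)\le2a+2\delta b.\tag{10}$$

Deform $Y$ with $j=k$ and side $t_i$, and write $Y_i=\pi_\#Y$ and $V_i=\mathsf HY$. Thus $\partial V_i=Y+Y_i$. The part of $Y$ within $t_i$ of $P$ is sent into the part of the $k$-skeleton within $(1+\sqrt D)t_i$ of $P$. That set has measure $O(Nt_i^k)$, and multiplicities mod 2 are at most one. We can therefore choose the translation so that
$$\mathbf M(Y_i)\lesssim Nt_i^k+\mu(t_i),\qquad \mathbf M(V_i)\lesssim t_i\mathbf M(Y),\tag{11}$$
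and so that $V_i$ has mass $O(t_i\mu(t_i))$ outside the $(1+\sqrt D)t_i$-neighborhood of $P$.

*Comparing consecutive scales.* The chain $V=V_i+V_{i+1}$ has boundary $Y_i+Y_{i+1}$. Deform it with $j=k+1$ and side $t_i$. The chain $\pi_\#V+\mathsf H\partial V$ has the same boundary. Bound $\pi_\#V$ by counting faces near $P$ as before, and bound $\mathsf H\partial V$ using (11). This gives
$$\operatorname{Fill}(Y_i+Y_{i+1})\lesssim Nt_i^{k+1}+t_i\,\mu(t_{i+1}).$$
By (11), $\operatorname{Fill}(Y+Y_i)\to0$. Summing over $i$ and using (10) and $N\delta^{k+1}\le a$, we obtain
$$\operatorname{Fill}(Y+Y_0)\lesssim a+b.$$

*Filling the coarsest cycle.* The cycle $Y_0$ lies in a ball of radius $1+\sqrt D$, and $\mathbf M(Y_0)\lesssim a/\delta+b$. If $\delta=1$ or $a/\delta\le b$, the cone inequality gives $\operatorname{Fill}(Y_0)\lesssim a+b$. Otherwise the isoperimetric inequality gives
$$\operatorname{Fill}(Y_0)\lesssim(a/\delta)^{1+1/k}=N^{1/k}a.\qquad∎$$

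### A.3 Proof of Theorem 2

*Smoothing.* Choose smooth $2\Lambda$-Lipschitz maps $f_j$ within $1/j$ of $f+(1/j,\dots,1/j)$. Then $f\le f_j\le f+2/j$ coordinatewise, so at each point $\lfloor f_j\rfloor=\lfloor f\rfloor$ for all large $j$. By bounded convergence it suffices to treat smooth $f$. Put
$$\operatorname{err}(x)=\mathbf 1_B(x)\,d_g\bigl(x,y_{\lfloor f(x)\rfloor}\bigr),\qquad \Delta=\int_{\mathcal M}\operatorname{err}.$$

*A fixed nonzero cycle.* Fix a smooth map $\psi$ from $\mathcal M$ to the unit ball of $\mathbb R^D$, with $D\ge d+2$, as follows. If $m=d$, take an embedding. If $m<d$, take a map of degree one mod 2 onto a round $d$-sphere that is constant outside a compact coordinate ball in $B$. In both cases $\psi_\#[\mathcal M]\ne0$.

*Slices.* Let $\tau=u+[0,s]^J$ be a cube in $\mathbb R^m$ of side $s\ge1$, parallel to the coordinates in $J$. Write $n=|J|$ and $k=d-m+n$. Index the exponents by $n$, as in Section A.1.

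By Sard's theorem, for almost every $u$ the map $f$ is transverse to $\tau$ and all its faces. Then $f^{-1}(\tau)$ is a compact $k$-manifold with corners. Define
$$Z_\tau=\psi_\#[f^{-1}(\tau)],\qquad a(\tau)=\int_{f^{-1}(\tau)}\operatorname{err}\,d\mathcal H^k .$$
The boundary of $Z_\tau$ is the sum of the chains $Z_\sigma$ over the facets $\sigma$ of $\tau$. The function $u\mapsto\mathcal F(Z_\tau)$ is continuous on the open set where transversality holds, so it is measurable.

The set $P_\tau=\{\psi(y_{\lfloor z\rfloor}):z\in\tau\}$ has $O(s^n)$ points. The area formula gives
$$\int_{Z_\tau}\operatorname{dist}(\cdot,P_\tau)\lesssim a(\tau).$$
When $m<d$, the complement of $B$ contributes nothing, because $k\ge1$ and $d\psi=0$ there. For $n\ge1$, Lemma A.2 now yields
$$\mathcal F(Z_\tau)\lesssim s^{\gamma_n}a(\tau)+\sum_{\sigma\text{ facet of }\tau}\mathcal F(Z_\sigma).\tag{12}$$

For $n=0$, the cube is a point $u$ and $P_\tau$ is a single point. For almost every $u$, the chain $Z_u$ bounds the slice over a coordinate ray starting at $u$. The cone inequality gives
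$$\mathcal F(Z_u)\lesssim a(u).\tag{13}$$

*Averaging.* Define
$$I_n(s)=s^{-n}\sum_{|J|=n}\int_{\mathbb R^m}\mathcal F\bigl(Z_{u+[0,s]^J}\bigr)\,du .$$
The quantity $I_0$ does not depend on $s$. The coarea formula for the $m-n$ coordinates of $f$ outside $J$ gives
$$s^{-n}\int_{\mathbb R^m}a\bigl(u+[0,s]^J\bigr)\,du\lesssim\Lambda^{m-n}\Delta .$$
Integrating (12) and (13), we find
$$I_0\lesssim\Lambda^m\Delta,\qquad I_n(s)\lesssim s^{\gamma_n}\Lambda^{m-n}\Delta+s^{-1}I_{n-1}(s).\tag{14}$$

Subadditivity of $\mathcal F$ gives two further inequalities:
$$I_n(s)\le I_n(s')\quad\text{if }s/s'\in\mathbb N,\qquad\qquad I_m(s)\ge\mathcal F(\psi_\#[\mathcal M]).\tag{15}$$
For the first, subdivide each cube into $(s/s')^n$ cubes. For the second, tile $\mathbb R^m$ by cubes of side $s$ and average over translations of the tiling.

*Choosing the scales.* Let $s_n$ be the least power of two that is at least $\Lambda^{\kappa_n}$. By Lemma A.1, $s_{n-1}$ divides $s_n$ for $n\ge2$. We claim that
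$$I_n(s_n)\lesssim\Lambda^{m-n+\alpha_n}\Delta .$$
The case $n=0$ is in (14). For $n\ge1$, (14), (15) and the induction hypothesis give
$$I_n(s_n)\lesssim\Lambda^{m-n}\Delta\,\bigl(\Lambda^{\gamma_n\kappa_n}+\Lambda^{1+\alpha_{n-1}-\kappa_n}\bigr).$$
Both exponents in parentheses equal $\alpha_n$ by (3), which proves the claim. Taking $n=m$, we conclude that
$$0<\mathcal F(\psi_\#[\mathcal M])\lesssim\Lambda^{\alpha(d,m)}\Delta.\qquad∎$$

### A.4 Proof of Theorem 3

Identify each $k$-simplex of $\mathcal X$ with $[0,1]^k$ by a fixed bi-Lipschitz map. The path metric of $\mathcal X$ is equivalent to its Euclidean metric. Lipschitz maps on the cubes that vanish on their boundaries therefore glue to a Lipschitz map on $\mathcal X$, with the loss of a constant factor. We use induction on $n$.

**The case $n=1$.** Here $1/\kappa=(k+1)/k$. The map (5) satisfies $|f|\lesssim N^k\asymp S$ and $\operatorname{Lip}f\lesssim N^{k+1}\asymp S^{1/\kappa}$.

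Call $x$ good if $\sigma(x_i)=\lfloor Nx_i\rfloor$ for all $i$ and $x$ is at distance greater than $2\nu/N$ from the boundary of its cube. The other points have total measure $O(\nu/N)$.

At a good point, $f(x)$ is an integer that records the cube and the grid cell containing $x$. Adding an integer of absolute value at most $\nu$ changes only its last base-$N$ digit. Two good points with $|f(x)-f(x')|\le\nu$ thus satisfy $|x-x'|\lesssim\nu/N$. Hence $C\nu/N+C\mathbf 1_{\text{not good}}$ is a witness, and $\operatorname{Amb}_\nu(f)\lesssim\nu S^{-1/k}$.

**The case $n\ge2$.** Decreasing $\beta$ strengthens the claim, so assume $\beta\le1/\eta$. Changing $S$ by a bounded factor, assume $S=2^{H/n}$. The boundary $\partial[0,1]^k$ is a connected union of $(k-1)$-simplices, so the induction hypothesis supplies the maps $\varphi_h$. We first analyze the map $f$ of Section 3.4 on one cube.

*Range and Lipschitz constant.* By induction on $h$, every spindle below a node of height $h$ lies within $b_{h,i}$ of that node in coordinate $i$. Thus $\|f\|\lesssim S$ by (6).

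On a collar, (7) and (8) bound the Lipschitz constant by $O(\Lambda+w_h^{1/\kappa'}/r_h)$. Since $\alpha<1$,
$$w_h^{1/\kappa'}=2^{h/(n\kappa)}=\Lambda\,r_h^{1/\alpha}\le\Lambda r_h.$$
As $f$ is continuous, $\operatorname{Lip}f\lesssim\Lambda$.

*The witness.* For each $\varphi_h$ choose witnesses $v_{h,\lambda}$ at precisions $\lambda\ge1$ that are nondecreasing in $\lambda$ and satisfy
$$\int v_{h,\lambda}\lesssim\lambda^\beta w_h^{-\gamma'}.$$
Such a family is obtained by summing witnesses at the precisions $2^l\le2\lambda$, $l\ge0$.

Fix $\nu\ge1$ and put $\lambda_h(t)=2C_0w_h\nu/\varrho_h(t)\ge1$. On a collar of height $h$, define
$$u(x)=C\nu^\beta S^{-\gamma}+Cr_h\Bigl(\mathbf 1[\varrho_h(t)\le\nu]+\min\{1,v_{h,\lambda_h(t)}(y)\}\Bigr).\tag{16}$$
The minimum is read as $1$ where $\varrho_h(t)=0$. Off the collars, keep only the first term.

To verify (4), suppose $\|f(x)-f(x')\|\le\nu$. Assign each point to a box whose collar contains it or, failing that, to its box of height zero. Let $R,R'$ be the two boxes, and let $j$ be the height of their lowest common ancestor. Then $|x-x'|\lesssim r_j$. If $j\le1$, this is $O(S^{-\gamma})$ and we are done. For $j\ge2$ there are three cases.

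1. *The boxes are not equal, not siblings, and not parent and child.* Let $p$ be the node of the common ancestor and put $i=i(j-1)$. One of the points, say $x$, lies at least two levels below the ancestor. Hence
$$|f_i(x)-p_i|\ge a_{j-1}-b_{j-1,i}=g_j.$$
If $x'$ belongs to the other child or one of its descendants, then $f_i(x')-p_i$ is zero or has the opposite sign. Otherwise $x'$ is in the ancestor's collar, and $|f_i(x')-p_i|\le w_j/2\le g_j/2$ because $i(j)\ne i$. In either event $g_j\le2\nu$, so
$$r_j=S^{-\gamma}g_j^{\beta\gamma}\lesssim\nu^\beta S^{-\gamma}.$$
The first term of (16) suffices.

2. *The boxes are siblings, or parent and child.* Their spindles share an endpoint. Let $s,s'$ be the axial distances of $f(x),f(x')$ from it. For siblings the axes point in opposite directions, so $s+s'\le\nu$. For parent and child they are perpendicular, so $s-s'/2\le\nu$ and $s'-s/2\le\nu$. In both cases $s,s'\le2\nu$. The indicators in (16) then equal one, which suffices.

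3. *The boxes coincide, at height $h$.* Here $|t-t'|\le\nu$. Since $\varrho_h$ is $\frac12$-Lipschitz, (8) gives
$$\varrho_h(t)\,\|\varphi_h(y)-\varphi_h(y')\|\le2C_0w_h\nu,$$
and likewise with $t'$. Thus $\|\varphi_h(y)-\varphi_h(y')\|\le\min\{\lambda_h(t),\lambda_h(t')\}$. If either profile vanishes, the indicator in (16) suffices. Otherwise monotonicity of the witnesses gives
$$|y-y'|\le v_{h,\lambda_h(t)}(y)+v_{h,\lambda_h(t')}(y').$$
We also have $|y-y'|\lesssim1$ and $\nu/\Lambda\le\nu S^{-\gamma}$. Now (7) gives (4).

*The integral of the witness.* There are $r_h^{-k}$ boxes of height $h$. If $\varrho_h(t)\le\nu$, then $\lambda_h(t)\ge w_h$ and so $\lambda_h(t)^\beta w_h^{-\gamma'}\ge1$. By (7), the second term of (16) therefore contributes at height $h$ at most a constant times
$$\frac1\Lambda\int_0^{a_h}\min\bigl\{1,\lambda_h(t)^\beta w_h^{-\gamma'}\bigr\}\,dt\ \lesssim\ \frac{\nu^\beta a_hw_h^{-\gamma'}+\nu\,w_h^{1-\gamma'/\beta}}{\Lambda}.$$
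The first term on the right comes from the part where $\varrho_h=w_h/2$. The second comes from the two tapered ends, using $\int_0^\infty\min\{1,(A/t)^\beta\}\,dt\lesssim A$.

The second term is dominated by the first, because
$$w_h^{1-\gamma'/\beta}\le w_h^{\beta-\gamma'}\qquad\text{and}\qquad w_h^\beta\le2^{h/n}\lesssim a_h.$$
Since $\eta\gamma'<1$, the sum over heights is geometric. By (3),
$$\frac1\Lambda\sum_{h=0}^Ha_hw_h^{-\gamma'}\lesssim\frac{S^{1-\eta\gamma'}}{\Lambda}=\Lambda^{\kappa-\alpha'-1}=\Lambda^{-\alpha}=S^{-\gamma}.$$
Hence $\int u\lesssim\nu^\beta S^{-\gamma}$.

*Gluing.* Put $i=i(H)$. On the root collar, $f_i=t=\|f\|$. Elsewhere $f_i\ge b_{H,i}\asymp S$. The image of the cube thus lies in a fixed cone $\{z:z_i\ge c_1\|z\|\}$ with $c_1>0$. Also, the set where $\|f\|\le\lambda$ has measure $O(\lambda/S)$ for every $\lambda>0$. This follows from (7) if $\lambda<b_{H,i}$, and is trivial otherwise.

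Since $n\ge2$, we can choose fixed invertible linear maps, one for each simplex, that carry this cone to closed cones meeting pairwise only at the origin. Compose the copies of $f$ with these maps and glue them.

Points $z,z'$ in different cones satisfy $\|z-z'\|\gtrsim\|z\|+\|z'\|$. So if points of different simplices have images within $\nu$, both images have norm $O(\nu)$. On each simplex take the witness (16) at precision $C\nu$, and add $\operatorname{diam}\mathcal X$ times the indicator of $\{\|f\|\le C\nu\}$. This is a witness on $\mathcal X$, with integral
$$O\bigl(\nu^\beta S^{-\gamma}+\nu/S\bigr)=O\bigl(\nu^\beta S^{-\gamma}\bigr).\qquad∎$$

### A.5 Width greater than the dimension

Call a map $\Phi$ *tame* if it is $O(1)$-Lipschitz and, for some constant $c>0$,
$$\|\Phi(z)-\Phi(z')\|\le c\quad\Longrightarrow\quad\|z-z'\|\lesssim\|\Phi(z)-\Phi(z')\|.$$
A composition of a bounded number of tame maps is tame.

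**Lemma A.3.** *A box in $\mathbb R^m$ with all sides at least $1$ has a tame map into the cube of the same volume, with constants depending only on $m$.*

*Proof.* Let $s$ be the side of that cube. Unless all sides equal $s$, choose two with $a>s>b$ and replace them by $s$ and $ab/s$. At most $m-1$ such steps are needed. It therefore suffices to map $[0,a]\times[0,b]$ tamely into $[0,A]\times[0,B]$ when $1\le b\le B\le A\le a$ and $AB=ab$.

Let $\Gamma$ be the periodic arclength parametrization of the boundary of the $B$-neighborhood of a planar segment of length $A$. Its period is $\ell=2A+2\pi B$. Its outer unit normal $\mathbf n$ is $1/B$-Lipschitz. Define the spiral
$$\Phi(x,y)=\Gamma(x)+\bigl(y+3bx/\ell\bigr)\mathbf n(x).$$
The coefficient of $\mathbf n$ lies in $[0,3B]$. Hence $\Phi$ is $O(1)$-Lipschitz, and its image fits in a rectangle with sides $9A$ and $9B$.

Suppose two images are at a small distance $\delta$. Projection onto a convex set and distance from it are both $1$-Lipschitz. Also, sufficiently short chords of $\Gamma$ are comparable to the corresponding arcs, because $B\ge1$. For some integer $j$ we therefore have
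$$x-x'=j\ell+O(\delta),\qquad y-y'+3bj=O(\delta).$$
Since $|y-y'|\le b$ and $b\ge1$, this forces $j=0$. So $\Phi$ is tame. Scale by $1/9$ and translate. ∎

**Lemma A.4.** *Let $m>d$ and $T\ge1$, and identify $\mathcal M$ with a polyhedron by a bi-Lipschitz triangulation. There is $f:\mathcal M\to\mathbb R^m$ with*
$$\|f\|\lesssim T^{d/m},\qquad\operatorname{Lip}f\lesssim T,\qquad\operatorname{Amb}_1(f)\lesssim1/T.$$

*Proof.* Let $\sigma_1,\dots,\sigma_q$ be the $d$-simplices of the barycentric subdivision. Send the barycenter of each original $i$-simplex to $e_i\in\mathbb R^d$, where $e_0=0$, and extend affinely. The resulting map $\phi:\mathcal M\to[0,1]^d$ is injective on each $\sigma_j$. On $\sigma_j$ define
$$F(x)=\Bigl(T\phi(x),\ \tfrac jq\min\{1,T\operatorname{dist}(x,\partial\sigma_j)\},\ 0,\dots,0\Bigr).$$
This is an $O(T)$-Lipschitz map into $[0,T]^d\times[0,1]^{m-d}$. Let $\Phi$ be the map of Lemma A.3 for this box, and put $f=C_1\Phi\circ F$.

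For a large constant $C_1$, the inequality $\|f(x)-f(x')\|\le1$ implies $\|F(x)-F(x')\|<1/q$. If both points are at distance at least $1/T$ from the boundaries of their simplices, they must then lie in the same simplex and satisfy $|x-x'|\lesssim1/T$. The remaining points have measure $O(1/T)$. Adding a constant multiple of their indicator to $C/T$ gives the required witness. ∎

### A.6 Proofs of Theorem 1 and Corollary 4

*Proof of Theorem 1.* Put $\Lambda=KL\ge1$. By Section 2, we may work with codebooks.

*Lower bound.* Balls of radius $cN^{-1/d}$ about $N$ points cover at most half of the volume of a fixed ball, if $c$ is small. Any codebook with $N$ used entries therefore has mean error $\gtrsim N^{-1/d}$.

We always have $N\le K^m$. We also have $N\lesssim\Lambda^d$, because $O(\Lambda^d)$ balls of radius $1/\Lambda$ cover $\mathcal M$ and each meets $O(1)$ tokens. Hence $\mathcal R\gtrsim K^{-m/d}+\Lambda^{-1}$, which settles $m>d$.

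For $m\le d$, the token is a function of $\lfloor KE\rfloor$. Theorem 2, applied to $f=KE$, gives $\mathcal R\gtrsim\Lambda^{-\alpha(d,m)}$.

*Upper bound.* Identify $\mathcal M$ with a polyhedron by a bi-Lipschitz triangulation, and let $c>0$ be a small constant.

- If $m\le d$, apply Theorem 3 with $(k,n)=(d,m)$ and $S=c\min\{K,\Lambda^\kappa\}$.
- If $m>d$, apply Lemma A.4 with $T=c\min\{K^{m/d},\Lambda\}$.

If the chosen parameter is less than one, the right side of (9) is bounded below and there is nothing to prove. Otherwise we obtain $f$ with $\|f\|\le K/2$, $\operatorname{Lip}f\le\Lambda$, and
$$\operatorname{Amb}_1(f)\lesssim K^{-m/d}+\Lambda^{-\alpha(d,m)}.$$
The encoder $E=(\tfrac12,\dots,\tfrac12)+f/K$ takes values in $[0,1]^m$ and is $L$-Lipschitz. Points with the same token satisfy $\|f(x)-f(x')\|\le1$. The codebook of Section 3.1 and the upper bound on the density complete the proof. ∎

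*Proof of Corollary 4.* Projecting onto the cube, we may assume that all codewords lie in it. Embed the cube isometrically in the flat torus $\mathbb R^d/(3\mathbb Z)^d$, and extend each coordinate of $F$ without increasing its Lipschitz constant. Theorem 2, with $f=F/\delta$ and $B$ the open cube, gives the lower bound.

For the upper bound, apply Theorem 3 to the cube with $S=c\,\delta^{-\kappa}$, and take $F=\delta f$ with the codebook of Section 3.1. The case $S<1$ is trivial. ∎
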